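\documentclass[11pt,a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,natbib,fullpage,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\PA}{\operatorname{PA}}
\newcommand{\SB}{\operatorname{SB}_I}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}{Setting}

\title{Stabilizing Prediction without Discarding Variables}
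\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual way to protect a prediction of $Y$ against unseen interventions is to
discard the unstable predictors and keep the stable blanket. This costs
accuracy, and we ask how much of the cost is necessary. We study probabilistic
prediction in structural causal models in which the noise of the intervened
variables may change arbitrarily. To each such model we attach a self-adjoint
operator. When improvement is measured by expected likelihood ratios, its norm
gives exactly the best improvement on the stable blanket that can be guaranteed
in all environments. Its capacity gives exactly the best improvement on the
training distribution that is compatible with being no worse in any
environment. From this we derive a classification for analytic models in which
$Y$ does not interact with discarded variables. Under a moment condition, the
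stable blanket is admissible for the logarithmic score if and only if all
discarded children of $Y$ are intervened on and certain vector fields, computed
from their mechanisms, commute and span at most two dimensions. Linear
mechanisms meet the last requirement, but a single heteroscedastic child can
violate it. Moreover, with three or more nonlinear children the whole cost can
disappear. Pooling over explicit synthetic environments beats the stable
blanket in every environment, and on the training distribution it approaches
the accuracy of the Markov blanket as the signal-to-noise ratio grows. We also
prove an analogue of this last result for squared error.
\end{abstract}

\section{Introduction}

A predictor that is trained in some environments often has to be used in
others. If the environments differ by interventions in a causal model, one can
predict from a set of variables given which the law of the response $Y$ does
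not change. \citet{pfister} identified the best such set, the stable blanket
$\SB(Y)$. It is found by discarding the intervened children of $Y$ with all
their descendants, and taking the Markov blanket of $Y$ among the remaining
variables.

The discarded variables may be the most informative ones, and a comparison
among subsets does not tell us whether their information really has to be
given up. We therefore compare the stable blanket with \emph{all} predictors.
Can a predictor be at least as good as the stable blanket in every environment,
however strong the intervention, and better on the training distribution? If
so, by how much? We consider interventions that keep the mechanisms and change
the noise. These include the shift interventions used in the examples and
simulations of \citet{pfister}, who name nonlinear models under such
interventions as a topic for further work. The answers turn out to be governed
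by a random walk, and linear models turn out to be exceptional.

\subsection{Stabilizing by pooling}\label{sec:toy}

The effect can be seen in a small model. Let $W$ and $\varepsilon$ be
independent standard normal variables and let
\[
 Y\coloneqq W+\varepsilon,\qquad Z\coloneqq G(Y)+I,\qquad G(y)=(y,y^2,y^3).
\]
The vector $I$ is independent of $(W,\varepsilon)$. It has a Gaussian density
$b$ during training and an arbitrary law at test time. The stable blanket
consists of $W$ alone and gives the predictive density $s(y|w)$ of
$\mathcal N(w,1)$.

Fix $w$ and let $S_n=\sum_{i\le n}(G(Y_i)-G(Y_i'))$, where all $Y_i,Y_i'$ are
independent draws from $s(\cdot|w)$. This symmetric walk is three-dimensional,
hence transient \citep{chung}, so $g(\xi)=\sum_{n\ge0}\E\, b(\xi-S_n)$ is
finite. Define $q(y|w,z)\propto s(y|w)\,g(z-G(y))$. For \emph{every} value
$\xi$ of the intervention,
\begin{equation}\label{eq:toy}
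 \E\Big[\frac{s(Y|W)}{q(Y|W,Z)}\,\Big|\,W=w,\ I=\xi\Big]
 =\frac{\E\, g(\xi+S_1)}{g(\xi)}=1-\frac{b(\xi)}{g(\xi)}<1 .
\end{equation}
By Jensen's inequality, $q$ has a strictly better logarithmic score than $s$ in
every environment. We will see that when the training noise is small, $q$ is
also nearly as accurate on the training distribution as the true conditional
density of $Y$ given $(W,Z)$. If $G$ is linear, the walk is recurrent, and no
predictor dominates $s$.

\subsection{Related work}

Invariant sets were introduced for causal discovery by \citet{peters}.
Worst-case optimality of invariant or causal predictors was proved for various
classes of environments by \citet{rojas} and \citet{christiansen}. The closest
work is that of \citet{kuhne}. They give sufficient conditions for the stable
blanket to be worst-case optimal among all measurable predictors, and examples
showing that these conditions cannot simply be dropped. Their conditions
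provide environments in which, at least in a limit, the discarded variables
carry no further information about $Y$. \citet{xiang} extends stable blankets
to hidden variables and cycles. Graph surgery \citep{surgery} uses more of the
unchanged mechanisms than any subset does, but \citet{liu} show that it need
not be minimax for squared error. Trade-offs between accuracy and robustness
are studied by \citet{anchor} and \citet{subbaswamy}, and probabilistic
prediction under interventions by \citet{henzi}. We are not aware of an earlier
necessary and sufficient condition for the stable blanket to be undominated
under noise interventions, or of a formula for the attainable improvement.

Our methods have roots in decision theory. The threshold of three dimensions
goes back to \citet{stein}. \citet{brown71} related admissibility for a normal
mean to recurrence of a diffusion, and \citet{eaton} showed in great generality
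that recurrence of a symmetric Markov chain is sufficient for admissibility.
Related effects with nuisance parameters and with ancillary covariates were
found by \citet{berger} and \citet{brown90}. Superharmonic priors improve
predictive densities in the normal model \citep{komaki,george}. Comparison
through expected likelihood ratios comes from \citet{bell}; see also
\citet{larsson}. Identity \eqref{eq:schur} below is a form of the Schur test,
and the link between spectral gaps and the absence of almost invariant measures
is due to \citet{kesten} and \citet{furstenberg}.

\subsection{Contributions}

Our starting point is that, under noise interventions, the square roots of the
densities of all environments form the positive part of the unit sphere of a
Hilbert space. This reduces the comparison with all predictors to a question
about one linear operator and gives exact answers, also with hidden variables
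or cycles (Theorem~\ref{thm:spectral}). We use it to classify the models in
which the stable blanket is admissible (Theorem~\ref{thm:class}). Finally, we
show that the accuracy lost by discarding variables can be recovered almost
completely without loss in any environment (Theorems~\ref{thm:free}
and~\ref{thm:mse}). All results concern population quantities.

\subsection{Outline}

Section~\ref{sec:multi} introduces the setting and the operator.
Section~\ref{sec:blanket} contains the classification, and
Section~\ref{sec:method} the improved predictors. The proofs are collected in
Appendix~\ref{sec:proofs}.

\section{Multi-environment prediction}\label{sec:multi}

\begin{setting}[noise interventions]\label{set:general}
Let $X$ and $Y$ take values in standard Borel spaces with $\sigma$-finite
measures $dx$ and $dy$. They are generated by a fixed structural causal model
(SCM) from intervention variables $I$ and from further noise independent of
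$I$. During training, $I$ has law $\nu$ and $(X,Y)$ has a positive density $p$.
We assume that $I=U(X,Y)$ for a measurable map $U$. An environment
$e\in\mathcal E$ replaces $\nu$ by an arbitrary probability measure
$\rho_e\,d\nu$, so that $(X,Y)$ has density $p_e=\rho_e(U)\,p$. The training
environment is $e=0$.
\end{setting}

In an additive noise model, $I^j$ is the sum of the noise and the shift of an
intervened variable, and $U^j$ is its residual. A mixture of environments is
again an environment, so $p$ may be a pooled training distribution.
Expectations without a subscript refer to $p$.

A \emph{predictor} is a conditional density $q(y|x)$. It sees a single test
point and is not told the environment. Predictors that agree almost everywhere
are identified. We fix a positive predictor $s$ as the baseline. From
Section~\ref{sec:blanket} on, it is the one given by the stable blanket.

\begin{definition}[dominating and safe predictors]
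For a predictor $q$ let
\[
 \Delta_e(q)\coloneqq\E_e\log\frac{q(Y|X)}{s(Y|X)},\qquad
 L_e(q)\coloneqq\E_e\frac{s(Y|X)}{q(Y|X)} .
\]
We say that $q$ \emph{dominates} $s$ if $\Delta_e(q)$ is defined and nonnegative
for all $e\in\mathcal E$, and positive for some $e$. If no predictor dominates
$s$, then $s$ is \emph{admissible}. We call $q$ \emph{safe} if $L_e(q)\le1$ for
all $e\in\mathcal E$.
\end{definition}

Thus $\Delta_e$ is the gain in logarithmic score. A predictor is safe exactly
when $\E[s/q\mid I]\le1$ almost surely. By Markov's inequality, the set
$\{y:q(y|X)\ge\alpha s(y|X)\}$ then covers $Y$ with probability at least
$1-\alpha$ in every environment. The two criteria are closely related.

\begin{lemma}[comparison of the criteria]\label{lem:compare}
Assume Setting~\ref{set:general}.
\begin{enumerate}[label=(\roman*)]
\item If $L_e(q)<\infty$, then $\Delta_e(q)\ge-\log L_e(q)$. A safe $q\neq s$
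dominates $s$, and $\Delta_e(q)>0$ whenever $p_e$ is positive.
\item If $q\le Ms$ and $t=1/(2+\log M)$, then
$1-L_e((1-t)s+tq)\ge t\,\Delta_e(q)$ for all $e$.
\end{enumerate}
\end{lemma}

Define $A:L^2(\nu)\to L^2(dx)$ and $K:L^2(\nu)\to L^2(\nu)$ by
\[
 (A\varphi)(x)\coloneqq\int\varphi(U(x,y))\sqrt{p(x,y)\,s(y|x)}\,dy,
 \qquad K\coloneqq A^*A .
\]
By the Cauchy--Schwarz inequality, $0\le K\le\Id$. The adjoint is
$A^*\psi=\E[\psi(X)\sqrt{s/p}\mid I]$. Both operators preserve positivity and
so extend to all nonnegative measurable functions. Informally, $K$ generates
data from $I$, replaces $Y$ by a draw from $s$, and infers $I$ again. Put
\[
 D(\varphi)\coloneqq\ip{\varphi}{(\Id-K)\varphi},\qquad
 \capa\coloneqq\inf\{D(\varphi):\varphi\in L^2(\nu),\ \varphi\ge1\}.
\]

\begin{theorem}[the exact price of stability]\label{thm:spectral}
Assume Setting~\ref{set:general}. Then
\begin{equation}\label{eq:exact}
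 \min_q L_0(q)=\ip{1}{K1},\qquad
 \min_{q\text{ safe}}L_0(q)=1-\capa,\qquad
 \min_q\sup_{e\in\mathcal E}L_e(q)=\|K\| .
\end{equation}
Furthermore, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\capa>0$.
\item There is a safe predictor $q\ne s$.
\item $s$ is dominated by a predictor $q$ for which $q/s$ is bounded.
\item $K$ is transient: $\sum_{n\ge0}\ip{\psi}{K^n\psi}<\infty$ for some
nonzero $\psi\ge0$ in $L^2(\nu)$.
\end{enumerate}
Finally, if $g>0$ and both $g$ and $Kg$ are finite, then
\begin{equation}\label{eq:schur}
 q_g(y|x)\propto g(U(x,y))\sqrt{p(x,y)s(y|x)}
 \qquad\text{satisfies}\qquad \E[s/q_g\mid I]=\frac{Kg}{g}(I).
\end{equation}
\end{theorem}

The gap between the first two values in \eqref{eq:exact} is what safety costs on
the training distribution. Identity \eqref{eq:schur} provides explicit
predictors. For $\lambda>\|K\|$, the choice $g=(\lambda\Id-K)^{-1}1$ gives
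$L_e(q_g)\le\lambda$ in all environments. If $g=\sum_{n\ge 0}K^n1$ is finite, it
gives $L_e(q_g)=1-\E_e[1/g(I)]<1$ in all environments.

Lemma~\ref{lem:compare} translates \eqref{eq:exact} to the logarithmic score.
One predictor gains at least $-\log\|K\|$ in every environment. Another gains
at least $-\log(1-\capa)$ in training and loses nowhere. For predictors with
$q\le Ms$, these two gains cannot exceed $(2+\log M)(1-\|K\|)$ and
$(2+\log M)\capa$, respectively. In classification with $s\ge1/M$, the upper
bounds apply to all predictors.

\section{Stable blankets}\label{sec:blanket}

We now determine what transience means for the graph and the mechanisms.

\begin{setting}[analytic causal model]\label{set:causal}
Let $(X^1,\dots,X^d,Y)$ follow an acyclic SCM with assignments
\[
 Y\coloneqq\Phi_0(X^{\PA(Y)},\varepsilon^0),\qquad
 X^j\coloneqq\Phi_j(X^{\PA(j)},Y,\varepsilon^j),
\]
where $Y$ enters only for its children. Each $\Phi_j$ is real analytic and is an
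increasing diffeomorphism of $\R$ in its last argument. During training, the
noise variables are independent with positive continuous densities. For a set
of targets $J\subseteq\{1,\dots,d\}$, put $I=\varepsilon^J$ and let
$\mathcal E$ be as in Setting~\ref{set:general}. For each child $j\notin J$ of
$Y$, the conditional density of $X^j$ given its parents does depend on $y$.
\end{setting}

Let $C$ be the set of children of $Y$ that are targets. Let $N$ be the set of
predictors that are neither in $C$ nor descendants of $C$, and put $W=X^N$. In
the notation of \citet{pfister}, $C=\operatorname{CH}^{\mathrm{int}}(Y)$ and
$N=N^{\mathrm{int}}$. The baseline is
\[
 s(y|x)\coloneqq p(y|x^{N})=p(y|x^{\SB(Y)}),
\]
which is the conditional density of $Y$ given $W$ in all environments. Every
intervention stable set is contained in $N$. A predictor that dominates $s$
therefore also dominates the predictor based on any such set, including the
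causal parents.

One obstruction to admissibility is graphical. It is exposed by the graph
surgery predictor of \citet{surgery}.

\begin{proposition}[graph surgery is safe]\label{prop:surgery}
Assume Setting~\ref{set:causal}. The predictor
$q_{\mathrm{do}}(y|x)\propto s(y|x)\prod_{j\notin N\cup J}p(x^j|x^{\PA(j)},y)$
satisfies $L_e(q_{\mathrm{do}})=1$ for all $e$. It equals $s$ if and only if
every child of $Y$ outside $N$ is a target.
\end{proposition}

The other obstruction cannot be read off the graph. Hold all predictors fixed
and vary $y$. The noise value $u$ that explains an intervened child $X^k$ then
moves with velocity
\[
 v^k\coloneqq-\,\partial_y\Phi_k\big/\partial_u\Phi_k .
\]

\begin{definition}[counterfactual vector fields]
We say that \emph{$Y$ does not interact with discarded variables} if, for each
$k\in C$, the function $v^k$ depends on the predictors only through $w=x^N$. In
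that case, define vector fields on $\R^C$ by
\[
 V_{w,y}(\xi)\coloneqq\big(v^k(w,y,\xi^k)\big)_{k\in C}.
\]
The noise $\theta=\varepsilon^{J\cap N}$ of the targets in $N$ is a function
$\theta(W)$. Let $\mathfrak g_\theta$ be the linear span of
$\{V_{w,y}:\theta(w)=\theta,\ y\in\R\}$.
\end{definition}

There is no such interaction if all parents of intervened children lie in
$N\cup\{Y\}$. Nor is there any in causal additive models \citep{cam}, whatever
the graph.

\begin{theorem}[classification of admissible stable blankets]\label{thm:class}
Assume Setting~\ref{set:causal} and that $Y$ does not interact with discarded
variables. Consider the following conditions.
\begin{enumerate}[label=(\alph*)]
\item Every child of $Y$ outside $N$ is a target.
\item For every $\theta$, the fields in $\mathfrak g_\theta$ commute and
$\dim\mathfrak g_\theta\le2$.
\end{enumerate}
If (a) or (b) fails, then $s$ is dominated by a safe predictor. If both hold and
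$\int_0^YV_{W,y}\,dy\in\mathfrak g_\theta$ has a finite fourth moment given
almost every $\theta$, then $s$ is admissible.
\end{theorem}

Admissibility here is among all predictors, with no bound on $q/s$.

\subsection{Understanding the classification}

The proof shows that the fields commute exactly when, for each $k$ and
$\theta$, the functions $v^k(w,y,\cdot)$ are multiples of a single function.
Between the zeros of that function, the mechanism is then a transformation, not
involving $y$, of a sum $G_k(w,y)+\chi_k(u)$. This is the post-nonlinear form of
\citet{zhang}. So the stable blanket is admissible only if the noise of each
intervened child is additive after a change of coordinates, and $Y$ moves these
children in at most two directions.

\begin{corollary}[additive and non-additive noise]\label{cor:cases}
Assume Setting~\ref{set:causal}.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $X^k=h_k(X^{\PA(k)})+G_k(Y)+\varepsilon^k$ with
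$\E\,G_k(Y)^4<\infty$ for all $k\in C$. Then $s$ is admissible if and only if
(a) holds and the functions $G_k$, $k\in C$, span at most two dimensions modulo
constants.
\item Suppose that some $k\in C$ has all its parents in $N\cup\{Y\}$, and that
$v^k(w,y,\cdot)$ and $v^k(w,y',\cdot)$ are linearly independent for some
$w,y,y'$. Then $s$ is dominated, whatever the other mechanisms are.
\end{enumerate}
\end{corollary}

The first intervened child in a causal order always has its parents in
$N\cup\{Y\}$. The remaining hypothesis of (ii) asks only that one Wronskian be
nonzero at one point. In this sense, the stable blanket is generically
inadmissible as soon as one child of $Y$ is a target. All three regimes of
Theorem~\ref{thm:spectral} occur with a single predictor.

\begin{example}[one intervened child]\label{ex:three}
Let $Y\sim\mathcal N(0,1)$ have a single child $X$, which is a target, so that
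$\SB(Y)=\varnothing$.
\begin{enumerate}[label=(\roman*)]
\item If $X=Y+I$, then $s$ is admissible.
\item If $X=Y+e^YI$, then $s$ is dominated, but $\|K\|=1$.
\item If $X=I+\frac12\sin(I+Y)$, then $\|K\|<1$. One predictor beats $s$ by a
fixed margin in all environments, so $s$ is not even minimax.
\end{enumerate}
\end{example}

\section{Proposed method}\label{sec:method}

Inadmissibility alone does not show that much can be gained. We now show that
almost everything can be. In this section we assume Setting~\ref{set:causal},
condition (a), and
\[
 X^k=h_k(X^{\PA(k)})+G_k(W,Y)+I^k,\qquad k\in C .
\]
Subtracting the terms $h_k$ gives the observable vector $Z=G(W,Y)+I^C$.

\subsection{Pooling over synthetic environments}

Let $b$ be a positive density on $\R^C$, usually the training density of $I^C$,
and let $\lambda\in(0,1]$. For fixed $w$, define the walk $S_n$ as in
Section~\ref{sec:toy}, with $G(w,\cdot)$ in place of $G$. Put
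\begin{equation}\label{eq:pool}
 g_w(\xi)\coloneqq\sum_{n\ge0}\lambda^n\,\E\,b(\xi-S_n),\qquad
 q(y|x)\propto s(y|w)\,g_w(z-G(w,y)).
\end{equation}
For $\lambda<1$ this is ordinary pooled prediction on augmented data. For each
training point, draw $n$ from a geometric distribution and add an independent
copy of $S_n$ to $Z$. Then $q$ is the conditional density of $Y$ given $(W,Z)$
in the resulting population.

\begin{proposition}[guarantee for pooling]\label{prop:pool}
If $g_w$ is finite, then for all $\xi$,
\[
 \E[s/q\mid W=w,\ I^C=\xi]=\lambda^{-1}\big(1-b(\xi)/g_w(\xi)\big).
\]
Suppose that $\hat q$ is built in the same way from estimates
$\hat s,\hat G,\hat Z$ with $s\le e^{\eta}\hat s$ and
$|\hat Z-\hat G(W,Y)-I^C|\le\eta$, and that $\log b$ is $\Lambda$-Lipschitz.
Then $\E_e[\hat s/\hat q]\le\lambda^{-1}e^{(1+2\Lambda)\eta}$ for all $e$.
\end{proposition}

Uniform errors in the fitted model are thus not amplified by the size of the
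shift. The proof uses only that $Y$ has density $s(\cdot|W)$ given $(W,I^C)$.
The guarantee therefore also covers arbitrary interventions, including hard
ones, on all predictors that are not children of $Y$.

\begin{theorem}[stability can be free]\label{thm:free}
Fix $w$, and let $s(\cdot|w)$ be bounded with finite moments of all orders. Let
$\Gamma:\R\to\R^3$ be real analytic and not contained in an affine plane. Assume
that $|\Gamma(y)-\Gamma(y')|\ge|y-y'|$ and that $\Gamma'$ grows at most
polynomially. Then there is a function $\epsilon(\tau)$, depending only on
$\Gamma$ and $s(\cdot|w)$ and tending to $0$ as $\tau\to0$, with the following
property.

Let $\lambda=1$ and let $b$, the training density of $I^C$, be that of
$\mathcal N(0,\sigma^2\Id)$. If $PG(w,\cdot)=(\sigma/\tau)\Gamma$ for a matrix
$P$ with three orthonormal rows, then $g_w$ is finite and
\[
 0\le\E\Big[\log\frac{p(Y|X)}{q(Y|X)}\,\Big|\,W=w\Big]\le\epsilon(\tau).
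\]
\end{theorem}

Given $W=w$, the same predictor thus beats the stable blanket in every
environment and is within $\epsilon(\tau)$ of the Markov blanket in training.
The bound does not depend on the number of children. In the model of
Section~\ref{sec:toy} we have $\tau=\sigma$. If each of the three children is
replaced by $k$ children with the same mechanism and independent noise, then
$\tau=\sigma/\sqrt k$. Many noisy children therefore suffice. For linear
children, Corollary~\ref{cor:cases} rules out any gain, for all $\sigma$ and
$k$.

\subsection{Regression}

The conclusion is not tied to the logarithmic score. Let
$f_{\mathrm{SB}}(x)=\E[Y|W=x^N]$ be the stable blanket regression.

\begin{theorem}[squared error]\label{thm:mse}
Suppose that $J=C$ and that $Y$ and $G(W,Y)$ have finite moments of all orders.
Assume that the vector $\operatorname{Cov}(Y,G(W,Y)|W)$ does not lie almost
surely in a subspace of dimension at most two, and that
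\begin{equation}\label{eq:aperiodic}
 \P\big(G(W,Y)+\xi\in G(W,\R)\big)=0\qquad\text{for all }\xi\neq0 .
\end{equation}
Then for each $\eta>0$ there are a function $f$ and a number $\tau>0$, both
independent of the law of $I$, such that
\begin{align*}
 \E_e(Y-f(X))^2&<\E_e(Y-f_{\mathrm{SB}}(X))^2&&\text{for all }e\in\mathcal E,\\
 \E_e(Y-f(X))^2&\le\E_e(Y-\E_e[Y|X])^2+\eta&&\text{whenever }\E_e|I|\le\tau .
\end{align*}
\end{theorem}

The model of Section~\ref{sec:toy} satisfies these assumptions. Its covariance
vector is $(1,2w,3w^2+3)$, and a nonzero translate of the curve $G$ meets the
curve at most once.

\section{Discussion}

Under noise interventions, one operator decides whether unstable variables
should be discarded. If it is not transient, as for linear models in which all
discarded children are targets, they cannot be used safely. If it is transient,
they can, and in additive models they can be used almost without loss. If it
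has a spectral gap, some of their information survives every intervention. The
trade-off between accuracy and stability seen in linear models is therefore not
a reliable guide to nonlinear ones.

The class of interventions matters. If the mechanisms of the targets may be
replaced by independent noise, then $q_{\mathrm{do}}$ is the true conditional
density in one environment and cannot be dominated. When $Y$ interacts with
discarded variables, Theorem~\ref{thm:spectral} still applies, but we have no
algebraic description of transience. For squared error we have given only a
sufficient condition. We have also taken the targets and mechanisms as known,
apart from the perturbation bound in Proposition~\ref{prop:pool}. Learning
\eqref{eq:pool} from finite samples with an unknown graph remains to be
studied.

\appendix
\section{Proofs}\label{sec:proofs}

We write $\lesssim$ for an inequality up to a constant factor.

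\begin{proof}[Lemma~\ref{lem:compare}]
The first claim in (i) is Jensen's inequality. The second follows from
$\log r\ge1-1/r$, which is strict for $r\ne1$.

For (ii), write $q/s=1+h$. It suffices to show that $h/(1+th)\ge\log(1+h)$. If
$h\le0$, then $\log(1+h)\le h/(1+h/2)\le h/(1+th)$, because $t\le1/2$. If $h>0$,
put $a=\log(1+h)\le\log M$. Then $h\ge a+a^2/2$, so $1/a-1/h\ge1/(2+a)\ge t$,
which is the required inequality.
\end{proof}

For an integrable function $\mu(x,y)\ge0$, let
$\mathcal A(\mu)=\int(\int\sqrt{\mu s}\,dy)^2dx$. The Cauchy--Schwarz inequality
gives
\begin{equation}\label{eq:cs}
 \mathcal A(\mu)=\min_q\iint\mu\,\frac sq\,dy\,dx ,
\end{equation}
with the convention $0\cdot\infty=0$. A minimizer is
$q_\mu\propto\sqrt{\mu s}$, taken equal to $s$ at those $x$ where this is
undefined. The next lemma is a duality of the usual decision-theoretic kind.

\begin{lemma}[attainable risk bounds]\label{lem:dual}
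Let $\beta_e\in[0,\infty)$ for $e\in\mathcal E$. If
$\mathcal A(\sum_et_ep_e)\le\sum_et_e\beta_e$ for all finitely supported
$t\ge0$, then some predictor satisfies $L_e(q)\le\beta_e$ for all $e$.
\end{lemma}

\begin{proof}
Choose $e_1,e_2,\dots$ such that the pairs $(p_{e_i},\beta_{e_i})$ are dense in
$\{(p_e,\beta_e)\}\subseteq L^1\times\R$. Fix $n$. Let $B$ be the set of
$a\in\R^n$ for which some predictor $q$ satisfies $L_{e_i}(q)\le a_i$ for all
$i\le n$. This set is nonempty, convex and closed under increasing coordinates.

Suppose that $(\beta_{e_i}+1/n)_{i\le n}\notin B$. By separation there is a
nonzero $t\ge0$ with $\sum_it_ia_i\ge\sum_it_i(\beta_{e_i}+1/n)$ for all
$a\in B$. Put $\mu=\sum_it_ip_{e_i}$ and $q=(1-\eta)q_\mu+\eta s$. All
$L_{e_i}(q)$ are finite, and
\[
 \sum_it_iL_{e_i}(q)\le\frac{\mathcal A(\mu)}{1-\eta}
 \le\frac{\sum_it_i\beta_{e_i}}{1-\eta}.
\]
For small $\eta>0$ this is a contradiction. So there are predictors $q_n$ with
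$L_{e_i}(q_n)\le\beta_{e_i}+1/n$ for $i\le n$.

The ratios $q_n/s$ are bounded in $L^1$ of the probability measure
$p(x)s(y|x)\,dy\,dx$. By the theorem of \citet{komlos}, an $L^1$-bounded
sequence has a subsequence whose Ces\`aro means converge almost everywhere. Call
the limit $q/s$. Omitting finitely many terms does not change it. Convexity and
Fatou's lemma therefore give $\int q\,dy\le1$ and $L_{e_i}(q)\le\beta_{e_i}$ for
all $i$. By density and Fatou's lemma again, the bound holds for all $e$. Adding
$(1-\int q\,dy)s$ turns $q$ into a predictor and does not increase any $L_e$.
\end{proof}

\begin{proof}[Theorem~\ref{thm:spectral}]
The nonnegative combinations of the $p_e$ are exactly the functions
$\mu=\varphi(U)^2p$ with $0\le\varphi\in L^2(\nu)$. For these,
\[
 \iint\mu=\|\varphi\|^2,\qquad\mathcal A(\mu)=\ip{\varphi}{K\varphi}.
\]
The first identity in \eqref{eq:exact} is \eqref{eq:cs} with $\varphi=1$. Since
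$\ip{\varphi}{K\varphi}\le\ip{|\varphi|}{K|\varphi|}$, we have
$\sup_e\mathcal A(p_e)=\|K\|$. So \eqref{eq:cs} gives ``$\ge$'' in the third
identity, and Lemma~\ref{lem:dual} with $\beta_e=\|K\|$ gives ``$\le$''.

Let $q$ be safe and put $\omega=1-\E[s/q\mid I]\in[0,1]$. By \eqref{eq:cs},
\begin{equation}\label{eq:hardy}
 \int\varphi^2\omega\,d\nu\le D(|\varphi|)\le D(\varphi)
 \qquad\text{for all }\varphi\in L^2(\nu).
\end{equation}
Taking $\varphi\ge1$ shows that $1-L_0(q)=\int\omega\,d\nu\le\capa$. Conversely,
put $\beta_0=1-\capa$ and $\beta_e=1$ otherwise. If
$\sum_et_ep_e=\varphi(U)^2p$ with $\varphi\ge0$, then $\varphi\ge\sqrt{t_0}$ and
hence $D(\varphi)\ge t_0\capa$. This is the hypothesis of Lemma~\ref{lem:dual},
and the second identity follows.

(i)$\Rightarrow$(ii). This follows from the second identity.

(ii)$\Rightarrow$(iv). Replace $q$ by $(q+s)/2$. By strict convexity of
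$r\mapsto1/r$, this predictor is safe and its function $\omega$ is nonzero. For
$0<\lambda<1$, \eqref{eq:hardy} gives
$\ip{\omega}{\varphi}^2\le\int\varphi^2\omega\,d\nu
\le\ip{\varphi}{(\Id-\lambda K)\varphi}$. With
$\varphi=(\Id-\lambda K)^{-1}\omega$ we obtain
$\sum_n\lambda^n\ip{\omega}{K^n\omega}\le1$. Now let $\lambda\uparrow1$.

(iv)$\Rightarrow$(i). For $\varphi\ge1$ and $0<\lambda<1$,
\[
 0<\ip{\psi}{1}^2\le\ip{\psi}{\varphi}^2
 \le\ip{\psi}{(\Id-\lambda K)^{-1}\psi}\,\ip{\varphi}{(\Id-\lambda K)\varphi}.
\]
Letting $\lambda\uparrow1$ bounds $D(\varphi)$ away from zero.

(iii)$\Rightarrow$(ii). This is Lemma~\ref{lem:compare}(ii).

(ii)$\Rightarrow$(iii). Put $r=q/s$ and $\tilde r=2r/(1+r)$. By concavity,
$c(x)=1-\int s\tilde r\,dy$ lies in $[0,1]$. The predictor
$\tilde q=s(\tilde r+c)$ is at most $3s$. It is safe because
$s/\tilde q\le(1+1/r)/2$. It differs from $s$, because $\tilde r$ is constant in
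$y$ only if $r$ is. By Lemma~\ref{lem:compare}(i), it dominates $s$.

Finally, if $g>0$ and $Kg<\infty$, then $0<Ag<\infty$ almost everywhere and
$s/q_g=(Ag)(X)\sqrt{s/p}\,/g(I)$. Conditioning on $I$ gives \eqref{eq:schur}.
\end{proof}

\begin{proof}[Proposition~\ref{prop:surgery}]
We have
\[
 \frac{s(Y|X)}{q_{\mathrm{do}}(Y|X)}=\int s(y'|W)\prod_{j\notin N\cup J}
 \frac{p(X^j|X^{\PA(j)},y')}{p(X^j|X^{\PA(j)},Y)}\,dy' .
\]
The set $N\cup\{Y\}$ contains the parents of all its members. Condition on
$(I,W,Y)$ and generate the other variables in causal order. For fixed $y'$, each
factor has conditional mean one given the past. Hence $L_e(q_{\mathrm{do}})=1$.

If no $j\notin N\cup J$ is a child of $Y$, then $q_{\mathrm{do}}=s$. Conversely,
suppose that $q_{\mathrm{do}}=s$, so that the product in its definition does not
depend on $y$. Multiply it by fixed positive densities for the targets outside
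$N$. The result is a density in $x^{N^c}$ that does not depend on $y$. Its
conditionals in causal order then do not depend on $y$ either, so no
$j\notin N\cup J$ is a child of $Y$.
\end{proof}

\begin{proof}[Theorem~\ref{thm:class}]
By Proposition~\ref{prop:surgery} and Lemma~\ref{lem:compare}, we may assume
(a). Write $I=(\theta,\zeta,\xi)$, where $\xi=\varepsilon^C$ and $\zeta$ is the
noise of the remaining targets outside $N$. No target in $N$ is a child of $Y$,
so $w\mapsto(\theta(w),x^{N\setminus J})$ is an analytic diffeomorphism. Let
$Y'$ be a conditionally independent copy of $Y$ given $W$. Given $\theta$, the
vector $(X^{N\setminus J},Y,Y')$ has a positive density.

\emph{Step 1: a formula for $D$.} For $k\in C$, the map $y\mapsto U^k(x,y)$
solves $du/dy=v^k(w,y,u)$. Hence $U^C(x,y')=T(U^C(x,y))$, where $T=T_{w,y,y'}$
is the flow of these equations. It acts on each coordinate by an increasing
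analytic diffeomorphism $T^k$ of $\R$.

Suppose that $\xi$ has density $\Pi$ and is independent of the other noise
variables. Let $\mu_y$ be the density of $X^{N^c}$ given $W=w$ and $Y=y$. By
(a), only its factors belonging to $C$ involve $y$. With $\xi=U^C(x,y)$, the
change of variables formula gives
\begin{equation}\label{eq:ratio}
 \frac{\mu_{y'}(x)}{\mu_y(x)}=\frac{\Pi(T\xi)\det T'(\xi)}{\Pi(\xi)} .
\end{equation}
Let $b$ be the training density of $\xi$. Define the unitary operator
$\pi(T)\psi=(\psi\circ T)\sqrt{\det T'}$ on $L^2(\R^C)$. By definition,
$D(\varphi)$ is the integral over $x$ of the variance of $\varphi(U)\sqrt{p/s}$
under $s(\cdot|x)$. Write this variance as half the mean squared difference of
two independent copies. Using $p/s=p(w)\mu_y$ and \eqref{eq:ratio} with $\Pi=b$,
we get
\begin{equation}\label{eq:koopman}
 D(\varphi)=\tfrac12\,\E\,\|\psi-\pi(T_{W,Y,Y'})\psi\|^2_{L^2(\R^C)},
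 \qquad\psi=\varphi(\theta,\zeta,\cdot)\sqrt b .
\end{equation}

\emph{Step 2: commuting fields give a random walk.} Fix $\theta$. The $k$th
component of the bracket of two fields $V_{w,y}$ is the Wronskian of their $k$th
components. By analyticity, the fields commute if and only if
\begin{equation}\label{eq:prop}
 v^k(w,y,u)=\gamma_k(w,y)\,v_k(u),\qquad k\in C,
\end{equation}
for analytic functions $\gamma_k$ and $v_k\not\equiv0$. If $\gamma_k\equiv0$, we
take $v_k=1$.

Assume \eqref{eq:prop}. The zeros of $v_k$ are isolated and are fixed by all
$T^k$. On each interval of their complement, choose $\chi_k$ with
$\chi_k'=1/v_k$. In this coordinate, $T^k$ is the translation by
$\int_y^{y'}\gamma_k(w,t)\,dt$. The range of $\chi_k$ is $\R$: either $v_k=1$,
or the range is an interval that a nonzero translation maps onto itself.

Up to a null set, $\R^C$ is thus a countable union of invariant cells, each
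identified with $\R^C$. On each cell, $T_{W,Y,Y'}$ is the translation by
\[
 H=\int_Y^{Y'}\gamma(W,t)\,dt .
\]
Given $\theta$, the support of $H$ spans the same space as the vectors
$\gamma(w,y)$. This space has dimension $n=\dim\mathfrak g_\theta$. Let $P$ be
the orthogonal projection onto it.

\emph{Step 3: if $\capa=0$, the fields commute.} Choose $\varphi_i\ge1$ with
$\sum_iD(\varphi_i)<\infty$. Let $\psi_i(\theta,\xi)$ be the $L^2$ norm over
$\zeta$ of $\varphi_i\sqrt b$, so that $\psi_i\ge\sqrt b$. By \eqref{eq:koopman}
and the triangle inequality, for almost every $\theta$,
\begin{equation}\label{eq:summable}
 \sum_i\E\big[\|\psi_i-\pi(T)\psi_i\|^2\mid\theta\big]<\infty .
\end{equation}
Fix such a $\theta$ and fix $k\in C$. Let $\psi_i^k(u)$ be the $L^2$ norm of
$\psi_i$ over the other coordinates, with $\xi^k=u$. Since $T$ acts
coordinatewise, \eqref{eq:summable} also holds for $\psi_i^k$ and $T^k$.
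Moreover, $\psi_i^k$ is bounded below by a positive function that does not
depend on $i$. With $\ell_i=2\log\psi_i^k$, it follows that
\begin{equation}\label{eq:cocycle}
 \ell_i(T^ku)-\ell_i(u)+\log(T^k)'(u)\longrightarrow0
 \qquad\text{for almost every }(w,y,y',u).
\end{equation}

If $v^k$ vanishes identically for this $\theta$, then \eqref{eq:prop} holds for
$k$. Otherwise, choose $(w_0,y_0,u_0)$ at which $v^k\neq0$ and at which
\eqref{eq:cocycle} holds for almost every $y'$. The map
$y'\mapsto T^k_{w_0,y_0,y'}u_0$ is a diffeomorphism from a neighborhood of $y_0$
onto an open interval $B$. By \eqref{eq:cocycle}, $\ell_i-\ell_i(u_0)$ therefore
converges almost everywhere on $B$ to a smooth function $\ell$. Each $T^k$
preserves null sets, so a second use of \eqref{eq:cocycle} gives
\[
 \ell(T^ku)-\ell(u)+\log(T^k)'(u)=0\qquad\text{whenever }u,\,T^ku\in B .
\]
This holds almost everywhere, and hence everywhere by continuity.
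Differentiating in $y'$ at $y'=y$ yields $\ell'v^k+\partial_uv^k=0$. So on $B$,
each $v^k(w,y,\cdot)$ is a multiple of $e^{-\ell}$, and thus of
$v^k(w_0,y_0,\cdot)$. By analyticity, \eqref{eq:prop} holds on $\R$.

\emph{Step 4: if $\capa=0$, then $n\le2$.} Keep $\theta$ as in Step 3 and
suppose that $n\ge3$. Restrict $\psi_i$ to one cell and transfer it unitarily to
the coordinates $\chi$. The resulting functions $f_i$ are bounded below by a
fixed positive function. By \eqref{eq:summable} and Plancherel's theorem,
\[
 \int|\hat f_i(t)|^2\,\kappa(t)\,dt\to0,\qquad
 \kappa(t)=1-\E[\cos(t^\top H)\mid\theta].
\]
For large $M$ and $|t|\le1/M$, we have
$\kappa(t)\ge\frac13\E[(t^\top H)^2\ind_{|H|\le M}\mid\theta]\gtrsim|Pt|^2$. As
$n\ge3$, the function $1/\kappa$ is integrable on this ball. Take a nonzero
Schwartz function $a\ge0$ with $\hat a$ supported in the ball. Then
\[
 \ip{f_i}{a}^2\le\int|\hat f_i|^2\kappa\cdot\int|\hat a|^2/\kappa\to0 ,
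\]
which contradicts the lower bound on $f_i$.

So $\capa=0$ implies (b) for almost every $\theta$. Vanishing of a bracket and
linear dependence of three fields are closed conditions, so (b) holds for every
$\theta$. By Theorem~\ref{thm:spectral}, this proves the first assertion.

\emph{Step 5: (a) and (b) imply admissibility.} Suppose that $\Delta_e(q)\ge0$
for all $e$. Then $\E[\log(q/s)\mid I]\ge0$ almost surely. Put $r=(1+q/s)/2$. We
have $\log r\ge\frac12\log(q/s)$, with equality only where $q=s$. Hence
$\omega(\theta,\xi)=\E[\log r\mid\theta,\xi]$ is nonnegative almost everywhere,
and $q=s$ follows once we show that $\omega=0$.

Fix $\theta$ outside a null set, and give $\xi$ a density $\Pi$ supported on one
cell. We use the coordinates of Step 2. With $\mu_y$ as in Step 1, let
$\bar\mu=\int s(y|w)\mu_y\,dy$. Since $\int rs\,dy=1$, Jensen's inequality shows
that $\log(r\bar\mu/\mu_Y)$ has nonpositive mean under this distribution.
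Convexity of the Kullback--Leibler divergence and \eqref{eq:ratio} then give
\begin{equation}\label{eq:info}
 \int\Pi\,\omega\le\E[\KL(\mu_Y\|\bar\mu)\mid\theta]
 \le\E[\KL(\mu_Y\|\mu_{Y'})\mid\theta]
 =\E\Big[\int\Pi(u)\log\frac{\Pi(u)}{\Pi(u+H)}\,du\,\Big|\,\theta\Big].
\end{equation}
The two outer expressions are homogeneous in $\Pi$, so $\Pi$ need not be
normalized. If $n=0$, the right-hand side is zero and we are done.

Let $n\in\{1,2\}$. For $0<\eta\le1/2$ put $\varrho=\eta^{-1/\eta}$, and on the
range of $P$ define
\[
 \Pi_\eta(u)=(1+|u|)^{-\eta}(1+|u|/\varrho)^{-3}.
\]
This function is integrable and tends to $1$ pointwise as $\eta\to0$. Also
\[
 |\nabla\log\Pi_\eta(u)|\le a(u)\coloneqq\frac{\eta}{1+|u|}
 +\frac3{\varrho+|u|}\le4\eta,
 \qquad\int\Pi_\eta a^2\lesssim\eta+\varrho^{-\eta}=2\eta ,
\]
where the integral bound uses $n\le2$. Let
$\delta(u)=\log\Pi_\eta(u)-\log\Pi_\eta(u+H)$. Translation preserves total mass,
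so
\[
 \int\Pi_\eta\delta=\int\Pi_\eta\,(\delta-1+e^{-\delta})
 \le\int\max\{\Pi_\eta(u),\Pi_\eta(u+H)\}\,\delta(u)^2\,du .
\]
For $|u|\ge2|H|$, the last integrand is $\lesssim|H|^2\Pi_\eta(u)a(u)^2$. For
$|u|<2|H|$, it is at most $16\eta^2|H|^2$. The integral is therefore
$\lesssim\eta(1+|H|^4)$.

Apply \eqref{eq:info} to $\Pi(u)=\Pi_\eta(Pu)\ind_{|u-Pu|\le M}$. By the moment
assumption, its right-hand side is $O(\eta)$. Fatou's lemma shows that
$\omega=0$ almost everywhere on $\{|u-Pu|\le M\}$. Since $M$ and the cell were
arbitrary, $\omega=0$.
\end{proof}

\begin{proof}[Corollary~\ref{cor:cases}]
In (i), $V_{w,y}$ is the constant field $-G'(y)$. These fields commute, and the
dimension of their span equals that of the span of the $G_k$ modulo constants.
Theorem~\ref{thm:class} applies.

In (ii), the variables $(W,Y,X^k)$ form an SCM of their own, with the same $s$,
in which (b) fails. It therefore has a safe predictor other than $s$. Every
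environment of the full model induces an environment of this smaller model, so
the predictor is also safe in the full model.
\end{proof}

\begin{proof}[Example~\ref{ex:three}]
Part (i) follows from Corollary~\ref{cor:cases}(i). In (ii) we have
$v(y,u)=-(e^{-y}+u)$, so $s$ is dominated by Corollary~\ref{cor:cases}(ii). Each
$T$ is an increasing affine map. For the densities
$\psi_n(u)^2=(nu)^{-1}\ind_{e^n\le u\le e^{2n}}$ and each such map,
$\|\psi_n-\pi(T)\psi_n\|\to0$. By \eqref{eq:koopman} and dominated convergence,
$\|K\|=1$.

In (iii), write $\Phi_y(u)=u+\frac12\sin(u+y)$, so that
$T=\Phi_{y'}^{-1}\circ\Phi_y$. Suppose that $\|K\|=1$. By \eqref{eq:koopman},
there are unit vectors $\psi_n$ with $\|\psi_n-\pi(T)\psi_n\|\to0$ for almost
every $(y,y')$. The images of $\psi_n^2\,du$ under $\Phi_y$ and $\Phi_{y'}$ then
have total variation distance tending to zero. So
$a_n(y)=\int e^{i\Phi_y(u)}\psi_n(u)^2du$ satisfies $a_n(y)-a_n(y')\to0$ almost
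everywhere. But for every $n$,
\[
 \frac1{2\pi}\iint_{[0,2\pi]^2}e^{iy}\big(a_n(y)-a_n(y')\big)\,dy\,dy'
 =\int_0^{2\pi}e^{i(t+\frac12\sin t)}\,dt ,
\]
and the real part of the right-hand side is
$-\int_0^{2\pi}\sin t\,\sin(\frac12\sin t)\,dt<0$. This contradicts dominated
convergence. Hence $\|K\|<1$. The logarithmic risk of $s$ is finite and the same
in all environments, so $s$ is not minimax.
\end{proof}

\begin{proof}[Proposition~\ref{prop:pool}]
We suppress $w$. Given $I^C=\xi$,
\[
 \frac{s(Y)}{q(Y|X)}=\frac{\int s(y')\,g(\xi+G(Y)-G(y'))\,dy'}{g(\xi)} .
\]
Its mean is $\E\,g(\xi+S_1)/g(\xi)$. The step $S_1$ is symmetric, so
$\lambda\,\E\,g(\xi+S_1)=g(\xi)-b(\xi)$. This proves the first claim.

For the second, $\hat g$ is a mixture of translates of $b$, so $\log\hat g$ is
$\Lambda$-Lipschitz. Hence $\hat s/\hat q$ is at most $e^{2\Lambda\eta}$ times
the expression above with $\hat s,\hat g,\hat G$ in place of $s,g,G$. Integrate
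over $Y$, use $s\le e^\eta\hat s$, and apply the first claim.
\end{proof}

\begin{proof}[Theorem~\ref{thm:free}]
We condition on $W=w$ throughout. Let $\phi(t)=\E\,e^{it^\top\Gamma(Y)}$. For
$t\ne0$, the function $t^\top\Gamma$ is analytic and not constant, so
$t^\top\Gamma(Y)$ has no atoms. Thus $|\phi(t)|<1$ for $t\ne0$, and
$1-|\phi(t)|^2\gtrsim|t|^2$ near zero. So $1/(1-|\phi|^2)$ is locally integrable
on $\R^3$.

A connected analytic curve that lies in no affine plane is of finite type. The
Fourier transform of a smooth, compactly supported density on it therefore tends
to zero at infinity \citep[Chapter~VIII, \S3.2]{harmonic}. Approximating $s$ in
$L^1$ shows that $\phi(t)\to0$ as $|t|\to\infty$.

The density $b(\xi)$ is at most a constant times a Gaussian density evaluated at
$P\xi$. By Fourier inversion, $g$ is thus bounded by a multiple of
$\int e^{-\tau^2|t|^2/2}(1-|\phi|^2)^{-1}dt<\infty$.

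The lower bound in the theorem holds because the expectation is a mean
Kullback--Leibler divergence. For the upper bound, let $m_n$ be the density of
$Z+S_n$, with $S_n$ independent of $Z$. By (a) and \eqref{eq:pool},
\[
 p(y|x)=\frac{s(y)\,b(z-G(y))}{m_0(z)},\qquad
 q(y|x)=\frac{s(y)\,g(z-G(y))}{\sum_nm_n(z)} .
\]
Since $g\ge b$, the expectation is at most $\E\log(\sum_nm_n/m_0)(Z)$. By
Jensen's inequality given $PZ$, this bound can only increase if each $m_n$ is
replaced by the density of $(\tau/\sigma)P(Z+S_n)$. We may therefore assume that
$G=\Gamma$ and $\sigma=\tau$. We may also assume $\tau\le1$. With
$m_+=\sum_{n\ge1}m_n$ and $\log(1+a)\le\sqrt a$, it remains to show that
\begin{equation}\label{eq:goal}
 \|m_+\|_\infty^{1/2}\int\sqrt{m_0}\;\longrightarrow\;0\qquad\text{as }\tau\to0 .
\end{equation}

Fourier inversion gives
$\|m_+\|_\infty\le\int e^{-\tau^2|t|^2/2}|\phi|^3(1-|\phi|^2)^{-1}dt$. For fixed
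$M$, the region $|t|\le M$ contributes a bounded amount. On its complement,
$|\phi|/(1-|\phi|^2)$ is arbitrarily small if $M$ is large, and
\[
 \int e^{-\tau^2|t|^2/2}|\phi(t)|^2dt
 =(2\pi)^{3/2}\tau^{-3}\,\E\,e^{-|\Gamma(Y)-\Gamma(Y')|^2/(2\tau^2)}
 \lesssim\tau^{-2}.
\]
The last step uses $|\Gamma(y)-\Gamma(y')|\ge|y-y'|$ and the boundedness of $s$.
Hence $\|m_+\|_\infty=o(\tau^{-2})$.

For $j\in\mathbb Z$, let $s_j=\P(j\le Y<j+1)$ and
$\Lambda_j=1+\max_{[j,j+1]}|\Gamma'|$. Split $[j,j+1)$ into at most
$2\Lambda_j/\tau$ intervals $B$ whose images under $\Gamma$ have diameter at
most $\tau$. The square root of the contribution of $B$ to $m_0$ has integral
$\lesssim\tau^{3/2}\P(Y\in B)^{1/2}$. Summing, and using the Cauchy--Schwarz
inequality for each $j$, gives
$\int\sqrt{m_0}\lesssim\tau\sum_j(\Lambda_js_j)^{1/2}\lesssim\tau$. This proves
\eqref{eq:goal}.
\end{proof}

\begin{proof}[Theorem~\ref{thm:mse}]
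Put $R=Y-f_{\mathrm{SB}}(X)$, $Q=G(W,Y)$ and $a(w)=\E[RQ|W=w]$. Since $J=C$, the
law of $(W,Y)$ is fixed and $I$ is independent of $(W,Y)$. We first fix $I=\xi$
and integrate over $\xi$ at the end.

\emph{Step 1: a small gain everywhere.} This step is a classical shrinkage
argument \citep{stein,brown90}. Choose a linear map $P$ into $\R^3$ such that
$Pa(W)$ has a nonsingular second moment matrix. By truncating and normalizing
$Pa$, we obtain a bounded function $c$ with $\E[c(W)(Pa(W))^\top]=\Id$. For
$\Lambda\ge1$, let
\[
 \ell(u)^2=\Lambda^2+|u|^2,\qquad\gamma(u)=u/\ell(u)^2,\qquad
 h(w,z)=\alpha\,c(w)^\top\gamma(Pz).
\]
We have $\operatorname{div}\gamma\ge\ell^{-2}$,
$|\nabla^2\gamma|\lesssim\ell^{-3}$ and $\ell(u)\le(1+|v|)\,\ell(u+v)$. Since
$\E[R|W]=0$, Taylor's theorem at $P\xi$ gives
\[
 \E\big[2R\,h(W,Q+\xi)-h(W,Q+\xi)^2\big]
 \ge\alpha\,\ell(P\xi)^{-2}\big(2-c_1/\Lambda-c_1\alpha\big),
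\]
where $c_1$ does not depend on $\xi$, $\Lambda$ or $\alpha$. Take $\Lambda$ large
and $\alpha>0$ small. Then $f_{\mathrm{SB}}+h$ improves on $f_{\mathrm{SB}}$ by
at least $c_0(1+|\xi|)^{-2}$, for some $c_0>0$.

\emph{Step 2: the full gain near $\xi=0$.} Let $\bar R=\E[R|W,Q]$. For bounded
$k$, the risk of $f_{\mathrm{SB}}+k(W,Z)$ at $\xi$ is
\begin{equation}\label{eq:split}
 \E(R-\bar R)^2+\E\big(\bar R-k(W,Q+\xi)\big)^2 .
\end{equation}
By (a), $X$ is a function of $(W,Q)$ and of noise independent of $(W,Y)$. So the
first term is at most $\E_e(Y-\E_e[Y|X])^2$ for every $e$.

Choose a bounded continuous function $r$ and a number $\delta_0\in(0,1]$ such
that
\[
 \E(\bar R-r(W,Q+\xi))^2\le\min(\eta/2,\,c_0/8)\qquad\text{for }|\xi|\le\delta_0 .
\]
Let $B$ bound both $|h|$ and $|r|$. Choose $M$ with
$\E[(|\bar R|+B)^2\ind_{|W|\vee|Y|>M}]\le\eta/4$. For $0<\delta\le\delta_0$,
define the compact set
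\[
 \mathcal T_\delta=\big\{(w,z):|w|\le M,\
 \operatorname{dist}\big(z,G(w,[-M,M])\big)\le\delta\big\}.
\]
Let $k$ equal $r$ on $\mathcal T_\delta$ and $h$ elsewhere. Replacing $h$ by $k$
increases \eqref{eq:split} by at most
\[
 F_\delta(\xi)=\E\big[(\bar R-r(W,Q+\xi))^2\,
 \ind_{(W,Q+\xi)\in\mathcal T_\delta}\big].
\]
For $|\xi|\le\delta_0$, we have $F_\delta(\xi)\le c_0/8$. The indicator forces
$|Q|\ge|\xi|-\text{const}$, so $F_\delta(\xi)=o(|\xi|^{-2})$ as
$|\xi|\to\infty$, uniformly in $\delta$. On any compact set that excludes $0$,
the functions $F_\delta$ are upper semicontinuous, and by \eqref{eq:aperiodic}
they decrease pointwise to $0$ as $\delta\downarrow0$. By Dini's theorem the
convergence is uniform. We can thus fix $\delta$ such that
$F_\delta(\xi)<c_0(1+|\xi|)^{-2}$ for all $\xi$. Then $f=f_{\mathrm{SB}}+k$
satisfies the first assertion.

If $|\xi|\le\delta$, then $(W,Q+\xi)\in\mathcal T_\delta$ on the event
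$|W|\vee|Y|\le M$. The second term of \eqref{eq:split} is then at most
$3\eta/4$. For any $\xi$, it is at most $\E(|\bar R|+B)^2$. By Markov's
inequality, the second assertion holds with
$\tau=\eta\delta/(4\,\E(|\bar R|+B)^2)$.
\end{proof}

\end{document}
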